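\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cF}{{\cal F}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\begin{center}
{\bf Parametric Estimation for Processes Driven by\\
Infinite Dimensional Mixed Fractional Brownian Motion\\
and Observed on Arbitrary Sets of Times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hd{Abstract:} Drift estimation for a diagonalizable parabolic equation, from continuous records of its Fourier modes, was studied by Huebner and Rozovskii (1995) for white noise, by Cialenco et al.\ (2009) for fractional noise and by Prakasa Rao (2021) for mixed fractional noise with Hurst index $H>1/2$. In this article $H\in(0,1)$ is arbitrary and each mode is observed on an arbitrary set of times. We give a necessary and sufficient condition for strong consistency of the maximum likelihood estimator in terms of covering numbers of these sets. We prove a Berry--Esseen bound uniform over all sets, and characterize the sets for which the continuous time limit law remains valid.

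\section{Introduction}

The spectral approach to inference for stochastic partial differential equations (SPDE) originates in Huebner and Rozovskii (1995) and the work preceding it. It deals with the equation
\[
du(t)+({\cal A}_0+\theta{\cal A}_1)u(t)\,dt=d\xi(t),\quad u(0)=0,\quad 0\le t\le T,\tag{1.1}
\]
where ${\cal A}_0,{\cal A}_1$ have a common orthonormal eigenbasis and eigenvalues $\rho_j,\nu_j$. Put $\mu_j(\theta)=\rho_j+\theta\nu_j$. The first $N$ Fourier modes are recorded throughout $[0,T]$, and $N\to\infty$. For fractional Brownian noise with $H\ge1/2$, Cialenco et al.\ (2009) proved that the maximum likelihood estimator (MLE) is consistent and asymptotically normal if and only if
\[
\sum_j\nu_j^2/\mu_j(\theta)=\infty.\tag{1.2}
\]
Other estimators for fractional noise are studied in K\v{r}\'{\i}\v{z} (2020) and K\v{r}\'{\i}\v{z} and \v{S}nup\'arkov\'a (2022). Berry--Esseen bounds for noise white in time are found in Mishra and Prakasa Rao (2004), Kim and Park (2017) and Douissi and Alshahrani (2025).

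A mixed fractional Brownian motion (mfBm) is the sum of a Brownian motion and an independent fractional Brownian motion (Cheridito (2001)). Its likelihood theory is due to Cai et al.\ (2016) and Chigansky and Kleptsyna (2019). Theorem 4.2 of Prakasa Rao (2021) asserts strong consistency and asymptotic normality of the MLE in (1.1), under (1.2), for mfBm noise with $H>1/2$. The normal limit is derived there from an additional hypothesis on the observed information. The variance estimate needed for a Berry--Esseen bound is left open.

Discrete observations have been treated on regular grids. Piterbarg and Rozovskii (1997) considered white noise and a fixed grid. Cialenco et al.\ (2020) gave sufficient conditions on a refining grid, and Hildebrandt and Trabs (2021) used space-time grids, again for white noise. K\v{r}\'{\i}\v{z} (2020) covers fixed grids for stationary fractional equations, and Cai et al.\ (2026) treat a single mixed fractional Ornstein--Uhlenbeck process at high frequency.

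We extend the theorem of Prakasa Rao (2021) to all $H\in(0,1)$ and to observation of the $j$-th mode on any set $\cT_j\subset[0,T]$. Let $\ell_j\ge1$ be the order of magnitude of $\mu_j$. Let $n_j$ be, apart from a correction near $t=0$, the number of intervals of length $1/\ell_j$ needed to cover $\cT_j$. We prove that the Fisher information is comparable to
\[
S_N=\sum_{j\le N}\nu_j^2n_j/\ell_j^2
\]
and that the MLE is strongly consistent if and only if $S_N\to\infty$ (Theorem 4.1). The error of its normal approximation is $O(S_N^{-1/2})$ (Theorem 4.2). Theorem 4.3 says exactly when sampling causes no asymptotic loss. For $\cT_j=[0,T]$ the criterion is (1.2), and we also obtain the missing variance estimate. As far as we know, the criteria for general sets are new even for white noise. One consequence is that the reaction coefficient of the planar heat equation can be estimated consistently from a closed set of times if and only if that set is not a Beurling--Carleson set.

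The fractional modes are not Markov, and we use neither the fundamental martingale nor its kernel. Three ideas come from elsewhere. The difference quotient operator of Section 2 and its rank two property belong to the theory of Krein and de Branges (Dym and McKean (1976)). Counting degrees of freedom by a trace follows Landau (1967). Reducing a Berry--Esseen bound to the sign of the score follows Michel and Pfanzagl (1971).

\section{Properties of processes driven by a mfBm}

Fix $T>0$ and $0<\beta<1$. Let $\cF$ be the class of even functions $f:\mathbb R\setminus\{0\}\to(0,\infty)$ such that
\[
f(\lambda)\le f(\omega)\max(|\lambda/\omega|,|\omega/\lambda|)^\beta,\qquad\lambda,\omega\ne0.\tag{2.1}
\]
It is closed under addition, under $f\mapsto1/f$ and under $f\mapsto af(b\,\cdot)$ for $a,b>0$. In particular we may rescale time and then normalize $f(1)=1$. Write
\[
\hat\phi(\lambda)=\int e^{i\lambda t}\phi(t)\,dt,\qquad\|\phi\|_f^2=\frac1{2\pi}\int|\hat\phi|^2f\,d\lambda .
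\]
The norm is finite for compactly supported functions of bounded variation. A {\it noise with density} $f$ is a continuous centered Gaussian process $\xi$ with $\xi(0)=0$ and $\Var\int\phi\,d\xi=\|\phi\|_f^2$ for step functions $\phi$. The mfBm has density
\[
f(\lambda)=1+\Gamma(2H+1)\sin(\pi H)|\lambda|^{1-2H},
\]
which lies in $\cF$ if $\beta\ge|1-2H|$. Thus every $H\in(0,1)$ is covered, as are pure fractional noises and finite mixtures with arbitrary weights.

For a finite union of intervals $U\subset[0,T]$, let $\cH(U)$ be the completion in $\|\cdot\|_f$ of the real piecewise $C^1$ functions vanishing off $U$. Put $\cH=\cH([0,T])$. Step functions are dense in $\cH$, and $\xi(\phi)=\int\phi\,d\xi$ is an isonormal process on it. We complexify when needed and choose orthonormal bases $(\phi_n)$ among piecewise $C^1$ functions. The Plancherel, Cauchy--Schwarz and Bessel relations give
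\[
\sum_n\Big|\int\phi_n\psi\,dt\Big|^2\le\|\psi\|_{1/f}^2,\qquad\psi\in L^2(\mathbb R).\tag{2.2}
\]
The operator and Hilbert--Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$. Constants $c,C>0$ may change from line to line and never depend on $f\in\cF$.

We use three classical facts. For a self-adjoint Hilbert--Schmidt operator $D$ with eigenpairs $(d_n,e_n)$, put $q(D)=\sum d_n(\xi(e_n)^2-1)$. Then $q$ is linear and $\Var q(D)=2\|D\|_2^2$. The Berry--Esseen theorem for independent summands gives
\[
\sup_x\big|P\{q(D)\le x\sqrt2\|D\|_2\}-\Phi(x)\big|\le C\|D\|/\|D\|_2.\tag{2.3}
\]
Next, let $\Sigma$ be a positive invertible operator on a closed subspace, with $\Sigma-I$ Hilbert--Schmidt. By the Feldman--H\'ajek theorem (Bogachev (1998), Chapter 6), the centered Gaussian law with covariance $\Sigma$ is equivalent to the isonormal law. Its log-density is
\[
\tfrac12q(I-\Sigma^{-1})-\tfrac12\tr(\Sigma^{-1}-I+\log\Sigma).\tag{2.4}
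\]
Finally, if the real numbers $t_k$ are at least $h$ apart, then for every $a$ (Montgomery and Vaughan (1974))
\[
\Big|\int_a^{a+1}\Big|\sum_kx_ke^{i\lambda t_k}\Big|^2d\lambda-|x|^2\Big|\le\frac{2\pi}h|x|^2.\tag{2.5}
\]

\hd{Lemma 2.1:} {\it Let $U$ be the union of disjoint intervals $U_1,\dots,U_r$. There is an even function $\kappa_U\ge0$, independent of $f$, such that for $\mu>0$}
\[
f(\lambda)\|e^{i\lambda\cdot}1_U\|_{1/f}^2\le|U|+\kappa_U(\lambda),\qquad
\int\frac{\kappa_U(\lambda)\,d\lambda}{\mu^2+\lambda^2}\le C\mu^{-1-\beta}\sum_k|U_k|^{1-\beta}.
\]

\hd{Proof:} The left side of the first inequality equals $(2\pi)^{-1}\int|\hat1_U(y)|^2f(\lambda)/f(\lambda-y)\,dy$. By (2.1), the ratio is at most $1+|y/\lambda|^\beta+|y/(\lambda-y)|^\beta$. So we take
\[
\kappa_U(\lambda)=\frac1{2\pi}\int|\hat1_U(y)|^2|y|^\beta\big(|\lambda|^{-\beta}+|\lambda-y|^{-\beta}\big)dy.
\]
Uniformly in $y$, we have $\int|\lambda-y|^{-\beta}(\mu^2+\lambda^2)^{-1}d\lambda\le C\mu^{-1-\beta}$. Moreover
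\[
\int|\hat1_U|^2|y|^\beta dy=C\iint\frac{|1_U(s)-1_U(t)|}{|s-t|^{1+\beta}}\,ds\,dt\le C\sum_k|U_k|^{1-\beta},
\]
since the double integral is subadditive in $U$. \hfill$\Box$

\medskip
The solution of $du=-\mu u\,dt+d\xi$, $u(0)=0$, is $u(t)=\xi(k_t)$, where
\[
k_t(s)=k_t^\mu(s)=e^{-\mu(t-s)}1_{[0,t]}(s),\qquad\hat k_t(\lambda)=\frac{e^{i\lambda t}-e^{-\mu t}}{\mu+i\lambda}.\tag{2.6}
\]
Define $B\phi=B_\mu\phi=\int_0^T\phi(t)k_t\,dt$. Direct calculation gives $B_\mu-B_{\mu+z}=zB_{\mu+z}B_\mu$ and $k_t^\mu=(I-\mu B_\mu)1_{[0,t]}$. Hence, for all complex $\mu$ and $z$,
\[
(I+zB_\mu)^{-1}=I-zB_{\mu+z},\qquad k_t^{\mu+z}=(I+zB_\mu)^{-1}k_t^\mu.\tag{2.7}
\]
For real $\mu$, put $G=(B+B^*)/2$, the adjoint being taken in $\cH$.

\hd{Lemma 2.2:} {\it (i) If $\mu\in\mathbb C$, $0<\tau\le T$ and $|\mu|\tau\le R$, then $\|B|_{\cH([0,\tau])}\|_2\le C_R\tau$. For real $\mu$ we have $2\|G\|_2^2=\|B\|_2^2$.

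(ii) If $\mu>0$, then $\|B\|\le C/\mu$ and
\[
\|B|_{\cH(U)}\|_2^2\le C\Big(|U|\mu^{-1}+\mu^{-1-\beta}\sum_k|U_k|^{1-\beta}+\mu^{-2}\Big).
\]
Moreover $\mu\|B\|_2^2\to T/2$ as $\mu\to\infty$, uniformly in $f\in\cF$.

(iii) If $\mu>0$, then $G-\mu BB^*$ has rank at most two and norm at most $C/\mu$.}

\hd{Proof:} (i) By scaling, assume $\tau=1$, $f(1)=1$ and $R\ge1$. Put $\psi_\lambda(t)=\hat k_t(\lambda)1_{[0,1]}(t)$, so that $\widehat{B\phi}(\lambda)=\int\phi\psi_\lambda\,dt$. By (2.2), the squared Hilbert--Schmidt norm is at most $(2\pi)^{-1}\int f(\lambda)\|\psi_\lambda\|_{1/f}^2d\lambda$. For $|\lambda|\le2R$, the total variation of $\psi_\lambda$ is bounded, and hence so is $\|\psi_\lambda\|_{1/f}$. For $|\lambda|>2R$, the integrand is at most $C_R(1+\kappa_{[0,1]}+f)/\lambda^2$ by (2.6). Lemma 2.1 now gives the bound.

Thus (2.7) holds on $\cH$, and the spectrum of $B$ is $\{0\}$. Lidskii's theorem, that the trace is the sum of the eigenvalues (Simon (2005)), gives $\tr B^2=0$. Hence $2\|G\|_2^2=\|B\|_2^2+\tr B^2=\|B\|_2^2$.

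(ii) Put $b(\lambda)=(\mu+i\lambda)^{-1}$ and $\Lambda\phi=\int_0^Te^{-\mu t}\phi\,dt$. By (2.6) and (2.1),
\[
\widehat{B\phi}=b\hat\phi-(\Lambda\phi)b,\qquad\int|b|^2f^{\pm1}d\lambda\le Cf(\mu)^{\pm1}/\mu.\tag{2.8}
\]
Apply (2.2) with $\psi=e^{-\mu t}1_{\{t>0\}}$. It shows that $\phi\mapsto(\Lambda\phi)b$ is a rank one map into $L^2(f\,d\lambda/2\pi)$ of norm at most $C/\mu$.

The map $\phi\mapsto b\hat\phi$ has norm at most $1/\mu$. On $\cH(U)$ its squared Hilbert--Schmidt norm is $(2\pi)^{-1}\int|b|^2F_U$, where $F_U=f\sum_n|\hat\phi_n|^2$ for a basis of $\cH(U)$. By (2.2) and Lemma 2.1, $F_U\le|U|+\kappa_U$. This proves both bounds.

For $U=[0,T]$, expanding $e^{-i\lambda\cdot}1_U$ in the basis gives $T^2\le\|e^{-i\lambda\cdot}1_U\|_f^2\sum_n|\hat\phi_n(\lambda)|^2$. Lemma 2.1, applied to $1/f$, yields $F_U\ge T^2/(T+\kappa_U)\ge T-\kappa_U$. The limit follows from $(2\pi)^{-1}\int|b|^2=1/(2\mu)$.

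(iii) Since ${\rm Re}\,b=\mu|b|^2$, the quadratic form of $G-\mu B^*B$ vanishes on the hyperplane $\ker\Lambda$. So this operator has rank at most two. With $J=I-2\mu B$,
\[
I-J^*J=4\mu(G-\mu B^*B),\qquad I-JJ^*=4\mu(G-\mu BB^*).
\]
As $J$ is invertible, $J^*J$ and $JJ^*$ are unitarily equivalent, and the two ranks agree. The norm bound follows from (ii). \hfill$\Box$

\section{Mixed fractional Ornstein--Uhlenbeck process observed on a set of times}

Fix $c_0,C_0>0$. Given $\ell\ge1$, call $\mu$ {\it admissible} if
\[
|\mu|\le C_0\ell,\qquad\mu\ge c_0\ell-C_0.\tag{3.1}
\]
Let $\cT\subset[0,T]$ be the set of observation times. Paths are continuous, so we may take $\cT$ closed. Put $\tau=\sup(\cT\cup\{0\})$.

\hd{Definition:} The {\it effective size} and the {\it defect} of $\cT$ at the scale $1/\ell$ are
\begin{align*}
n(\cT,\ell)&=\min(1,\ell\tau)^2\;\#\big\{k\ge1:\cT\cap\big(\tfrac{k-1}\ell,\tfrac k\ell\big]\ne\emptyset\big\},\\
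\delta(\cT,\ell)&=\int_0^T\min\{1,\ell\dist(t,\cT\cup\{0\})\}\,dt.
\end{align*}

We abbreviate these to $n$ and $\delta$. Let $\cV$ be the closed span of $\{k_t^\mu:t\in\cT\}$, let $\Pi$ be the orthogonal projection on $\cV$, and put $\Pi^\perp=I-\Pi$. In this section constants depend only on $\beta,T,c_0,C_0$. The next proof fixes a large constant $R\ge\max(4\pi,2TC_0/c_0)$. When $\ell T>R$, every admissible $\mu$ lies in $[c_0\ell/2,C_0\ell]$.

\hd{Lemma 3.1:} {\it Suppose $n>0$. There are points $t_1,\dots,t_r\in\cT$ and a number $\gamma>0$, with $r\gamma^2\ge cn/\ell^2$, having the following property. For every $x\in\mathbb R^r\setminus\{0\}$, the function $W(\mu)=\|\sum_ax_ak_{t_a}^\mu\|_f^2$ satisfies $-W'(\mu)\ge\gamma W(\mu)>0$ at all admissible $\mu$.}

\hd{Proof:} Suppose first that $\ell\tau>R$. Take $t_1=\tau$. Let $t_{a+1}$ be the largest point of $\cT\cap[R/\ell,t_a-R/\ell]$, as long as there is one. Then $[0,R/\ell]$ and the $r$ intervals $(t_a-R/\ell,t_a]$ cover $\cT$, so $n\le2(R+2)r$.

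Rescale so that $\ell=1$, $f(1)=1$ and $|x|=1$. Then $c_0/2\le\mu\le C_0$. Put $p(\lambda)=\sum x_ae^{i\lambda t_a}$ and $p_\mu=\sum x_ae^{-\mu t_a}$. By (2.6),
\[
2\pi W=\int\frac{|p-p_\mu|^2f}{\mu^2+\lambda^2}\,d\lambda.
\]
The $k$-th smallest point is at least $kR$. Hence $|p_\mu|+|\partial_\mu p_\mu|\le\ve_R$, where $\ve_R\to0$ as $R\to\infty$, uniformly in the points and in $\mu$. By (2.5), for large $R$ the integral of $|p-p_\mu|^2$ over any unit interval lies between $1/4$ and $2$.

It follows that $W_0=\int_{-2}^2|p-p_\mu|^2f\ge c$. It also follows that $|\lambda|>2$ contributes at most $C\sum_ka_k\le C$ to $W$, where $a_k=k^{\beta-2}$. Thus $W\asymp W_0\ge c$, with constants independent of large $R$. Differentiating and using the Cauchy--Schwarz inequality,
\[
-2\pi W'\ge2\mu\int\frac{|p-p_\mu|^2f}{(\mu^2+\lambda^2)^2}\,d\lambda-C\ve_R\sqrt W\ge cW-C\ve_RW.
\]
Fix $R$ so large that the right side is at least $cW/2$. In the original scale this gives $\gamma=c/\ell$.

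Now suppose that $\ell\tau\le R$, and take the single point $\tau$. The function
\[
v(t)=\Var\xi(t)=\frac1{2\pi}\int\frac{2-2\cos y}{y^2}\,tf(y/t)\,dy
\]
is increasing by (2.1). Put $w(s)=(e^{-\mu s}+e^{-\mu(2\tau-s)})/2$. Direct integration shows that
\[
|\hat k_\tau(\lambda)|^2=\int_0^\tau w(s)\,\partial_s|\hat1_{[0,s]}(\lambda)|^2ds.
\]
Integrating by parts in $s$, and then against $f$, gives $\|k_\tau\|_f^2=\int_0^\tau w\,dv$. Since $|\mu|\tau\le C_0R$, we have $-\partial_\mu w\ge c\tau w$ on $[0,\tau]$. So $\gamma=c\tau$ will do, because $n\le(R+1)\ell^2\tau^2$. \hfill$\Box$

\hd{Lemma 3.2:} {\it For admissible $\mu$, we have $\|B\|\le C/\ell$ and $\|B\Pi\|_2^2\le Cn/\ell^2$.}

\hd{Proof:} The first bound follows from Lemma 2.2(i) if $\ell T\le R$, and from Lemma 2.2(ii) otherwise.

If $\ell\tau\le R$, then $\cV\subset\cH([0,\tau])$, and Lemma 2.2(i) gives $\|B\Pi\|_2^2\le C\tau^2\le Cn/\ell^2$. Otherwise, let $U$ be the union of the $n$ cells counted in the definition, intersected with $[0,T]$. If $t$ lies in a cell with left endpoint $a$, then $k_t-e^{-\mu(t-a)}k_a\in\cH(U)$. Hence $\cV$ lies in the orthogonal sum of $\cH(U)$ and a space of dimension at most $n$. By Lemma 2.2(ii),
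\[
\|B\Pi\|_2^2\le n\|B\|^2+\|B|_{\cH(U)}\|_2^2\le Cn/\ell^2.\tag*{$\Box$}
\]

The information lost by sampling will be measured by
\[
\Delta=\ell\big(\|G\|_2^2-\|\Pi G\Pi\|_2^2\big)=\ell\big(\|\Pi^\perp G\Pi^\perp\|_2^2+2\|\Pi^\perp G\Pi\|_2^2\big).
\]

\hd{Lemma 3.3:} {\it Suppose $\ell T>R$ and $\mu$ is admissible. For every $\ve\in(0,1)$,}
\[
\Delta\le C\big(\ve+\ell^{-\beta}+\ve^{-\beta}\delta^{1-\beta}\big),\qquad\delta\le\ve T+9/\ell+C_\ve\Delta.
\]

\hd{Proof:} By Lemma 2.2(iii),
\[
\Delta\le2\ell\|\Pi^\perp G\|_2^2\le C\ell\|\Pi^\perp B\|_2^2+C/\ell.
\]
Let $e(t)=\xi(\Pi^\perp k_t)1_{[0,T]}(t)$ be the error of the best prediction of $u(t)$ from the data. Since $\xi(\Pi^\perp B\phi)=\int\phi e\,dt$, inequality (2.2) gives
\[
\|\Pi^\perp B\|_2^2\le\frac1{2\pi}\int\frac{E|\hat e(\lambda)|^2}{f(\lambda)}\,d\lambda.\tag{3.2}
\]
With $\phi=e^{i\lambda\cdot}1_{[0,T]}$, we have $E|\hat e(\lambda)|^2\le\|B\phi\|_f^2$ and $B\phi=(\phi-e^{i\lambda T}k_T)/(\mu-i\lambda)$. Also $\|k_T\|_f^2\le Cf(\mu)/\mu$ by (2.6) and (2.8). Lemma 2.1, applied to $1/f$, bounds the integrand in (3.2) by
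\[
\frac{C}{\mu^2+\lambda^2}\Big(T+\kappa_{[0,T]}(\lambda)+\frac{f(\mu)}{\mu f(\lambda)}\Big).
\]
So the region $|\lambda|\notin[\ve\mu,\mu/\ve]$ contributes at most $C(\ve/\mu+\mu^{-1-\beta})$.

By Plancherel's theorem, the remaining region contributes at most $\ve^{-\beta}f(\mu)^{-1}\int_0^TEe(t)^2dt$. For $s\in\cT\cup\{0\}$ we have $\Pi^\perp k_s=0$. Hence (2.6) and (2.1) give
\[
Ee(t)^2\le\|k_t-k_s\|_f^2\le C\int\frac{\min\{1,(\mu^2+\lambda^2)(t-s)^2\}}{\mu^2+\lambda^2}f\,d\lambda\le C\frac{f(\mu)}\mu\min(1,\mu|t-s|)^{1-\beta}.
\]
Choosing $s$ nearest to $t$ and applying Jensen's inequality proves the first assertion.

For the second, consider the set of $t\in[0,T-\ve/\ell]$ with $\dist(t,\cT\cup\{0\})>\ve/\ell$. Its measure is at least $\delta-\ve T-\ve/\ell$. Choose in it a maximal family $s_1,\dots,s_r$ of points at least $2\ve/\ell$ apart. Then
\[
\delta\le\ve T+(4r+1)\ve/\ell.\tag{3.3}
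\]
Rescale so that $\ell=1$ and $f(1)=1$. Fix a nonzero smooth odd function $\chi$ supported in $(-\ve,\ve)$. For $x\in\mathbb R^r$, put $y=\sum x_a\chi(\cdot-s_a)$ and $z=y'+\mu y$. Then $y$ vanishes on $\cT\cup\{0\}$ and $\int y^2=c_\ve|x|^2$. Since $\hat\chi$ vanishes at zero and decays rapidly, $(1+\lambda^2)^2|\hat\chi|^2f^{\pm1}\le C_\ve$. Hence (2.5) gives $\|y\|_f+\|z\|_{1/f}\le C_\ve|x|$.

Let $\psi\in\cH$ represent the functional $\phi\mapsto\int\phi z\,dt$. By (2.2), $\|\psi\|_f\le C_\ve|x|$. Also $\langle\psi,k_t\rangle=y(t)$. Therefore $\psi\perp\cV$ and $\langle B^*\psi,y\rangle=\int y^2$, so that
\[
\|B^*\psi\|_f\ge c_\ve|x|\ge c_\ve\|\psi\|_f.
\]
These $\psi$ form an $r$-dimensional subspace of $\cV^\perp$. By Lemma 2.2(iii), it has a subspace of dimension at least $r-2$ on which $\langle G\psi,\psi\rangle=\mu\|B^*\psi\|_f^2\ge c_\ve\|\psi\|_f^2$. In the original scale this gives $\Delta\ge c_\ve(r-2)/\ell$. Combining with (3.3) completes the proof. \hfill$\Box$

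\section{Parametric estimation for stochastic parabolic equations driven by infinite dimensional mfBm}

The Fourier coefficients of the solution of (1.1) satisfy
\[
du_j=-\mu_j(\theta)u_j\,dt+d\xi_j,\qquad u_j(0)=0.
\]
We assume that the $\xi_j$ are independent noises with known densities $f_j\in\cF$, which may differ. The infinite dimensional mfBm is the case of equal mixed fractional densities.

Let $\Theta$ be a nondegenerate compact interval. {\it Parabolicity} means that there are $\ell_j\ge1$ such that $\mu_j(\theta)$ satisfies (3.1), with $\ell=\ell_j$, for all $j$ and all $\theta\in\Theta$. These are conditions (4.4)--(4.5) of Prakasa Rao (2021), with $\ell_j$ proportional to $\lambda_j^{2m}$ in the notation used there. They imply $|\nu_j|\le C\ell_j$.

The data are $\{u_j(t):t\in\cT_j,\ j\le N\}$. The sets $\cT_j$ are deterministic and may depend on $N$ unless stated otherwise. Put
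\[
s_j=\nu_j^2\,n(\cT_j,\ell_j)/\ell_j^2,\qquad S_N=\sum_{j\le N}s_j.
\]
From now on, constants depend only on $\beta,T,c_0,C_0,\Theta$.

\hd{Maximum likelihood estimation:} Fix the true value $\theta$. Let $B_j,G_j,\cV_j,\Pi_j$ be the objects defined above for $f_j$, $\cT_j$ and $\mu=\mu_j(\theta)$. For $\vt\in\Theta$ define
\[
A_j(\vt)=(I+(\vt-\theta)\nu_jB_j)^{-1},\qquad\Sigma_j(\vt)=\Pi_jA_j(\vt)^*A_j(\vt)|_{\cV_j}.
\]
By (2.7), the covariance of $u_j(s)$ and $u_j(t)$ under $P_\vt$ is $\langle\Sigma_j(\vt)k_s,k_t\rangle$ for $s,t\in\cT_j$.

By (2.7) and Lemma 3.2, the operators $A_j$, $A_j^{-1}$ and $\nu_jB_j$ are uniformly bounded. The derivatives in $\vt$ are $A_j^{(r)}=r!(-\nu_j)^rA_j^{r+1}B_j^r$. So Lemma 3.2 gives
\[
cI\le\Sigma_j\le CI,\qquad\|\Sigma_j^{(r)}\|\le C,\qquad\|\Sigma_j^{(r)}\|_2^2\le Cs_j\quad(r=1,2,3).\tag{4.1}
\]
Now integrate the inequality of Lemma 3.1 between $\mu_j(\theta)$ and $\mu_j(\vt)$. For every unit vector $\phi$ in the span of the $k_{t_a}$, this gives $|\log\langle\Sigma_j(\vt)\phi,\phi\rangle|\ge\gamma|\nu_j||\vt-\theta|$. Use (4.1) to replace the logarithm by $\langle(\Sigma_j-I)\phi,\phi\rangle$, and sum the squares over an orthonormal basis of that span. We obtain
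\[
\|\Sigma_j(\vt)-I\|_2^2\ge cs_j(\vt-\theta)^2.\tag{4.2}
\]

Let $\Sigma=\bigoplus_{j\le N}\Sigma_j$. By (2.4), the log-likelihood ratio is $L=Z-K$, where
\[
Z(\vt)=\tfrac12q(I-\Sigma^{-1}),\qquad K(\vt)=\tfrac12\tr(\Sigma^{-1}-I+\log\Sigma).
\]
Here $K$ is the Kullback--Leibler divergence of $P_\vt$ from $P_\theta$, that is, $K=-E_\theta L$. By (4.1), $E_\theta Z^{(r)}(\vt)^2\le CS_N$ for $r=1,2,3$. Sobolev's inequality provides a $C^2$ version of $Z$ with
\[
E_\theta Y^2\le CS_N,\qquad Y=\sup_\Theta(|Z'|+|Z''|).\tag{4.3}
\]
The MLE $\hat\theta_N$ is any measurable maximizer of $L$ over $\Theta$. Changing the reference value $\theta$ only adds a random constant to $L$, so $\hat\theta_N$ is a statistic. For finite sets $\cT_j$ it maximizes an ordinary multivariate normal density. The Fisher information is
\[
\cI_N(\theta)=\Var Z'(\theta)=\tfrac12\|\Sigma'(\theta)\|_2^2=2\sum_{j\le N}\nu_j^2\|\Pi_jG_j\Pi_j\|_2^2.\tag{4.4}
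\]

\hd{Theorem 4.1:} {\it (i) For all $N$, all sets $\cT_j$ with $S_N>0$ and all $\theta\in\Theta$,
\[
cS_N\le\cI_N(\theta)\le CS_N,\qquad E_\theta(\hat\theta_N-\theta)^2\le C/S_N.
\]
Every estimator has maximal quadratic risk over $\Theta$ at least $c\min(1,1/S_N)$.

(ii) Suppose the sets $\cT_j$ do not depend on $N$. Then $\hat\theta_N\to\theta$ almost surely for every $\theta\in\Theta$ if and only if
\[
\sum_{j=1}^\infty\frac{\nu_j^2}{\ell_j^2}\,n(\cT_j,\ell_j)=\infty.\tag{4.5}
\]
If the series converges, then the laws of $\{u_j(t):t\in\cT_j,\ j\ge1\}$ for different $\theta$ are equivalent, and no consistent estimator exists.}

\hd{Proof:} The bounds on $\cI_N$ follow from (4.1), and from (4.2) as $\vt\to\theta$. On compact subsets of $(0,\infty)$ we have $x^{-1}-1+\log x\asymp(x-1)^2$. Therefore
\[
cS_N(\vt-\theta)^2\le K(\vt)\le CS_N(\vt-\theta)^2.\tag{4.6}
\]
Since $L(\hat\theta_N)\ge L(\theta)=0$, we have $K(\hat\theta_N)\le Z(\hat\theta_N)\le|\hat\theta_N-\theta|\sup_\Theta|Z'|$. Hence
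\[
|\hat\theta_N-\theta|\le C\sup_\Theta|Z'|/S_N.\tag{4.7}
\]
The risk bound now follows from (4.3).

For every event $F$, the Bretagnolle--Huber inequality (Tsybakov (2009), Chapter 2) states that
\[
P_\theta(F)+P_\vt(F^c)\ge\tfrac12e^{-K(\vt)}.\tag{4.8}
\]
Take two points at distance $\min(|\Theta|,S_N^{-1/2})$, and let $F$ be the event that the estimator is nearer to $\vt$. With (4.6), this gives the lower bound.

In (ii), $Z'=\sum_{j\le N}Z_j'$ is a sum of independent centered elements of the Hilbert space $W^{1,2}(\Theta)$. Their second moments are at most $Cs_j$. The series $\sum s_j/S_j^2$, taken over $S_j>0$, converges. So $\sum Z_j'/S_j$ converges almost surely in this space. Under (4.5), Kronecker's lemma and Sobolev's inequality give $\sup_\Theta|Z'|/S_N\to0$ almost surely. Now use (4.7).

If (4.5) fails, then $\bigoplus_{j\ge1}(\Sigma_j-I)$ is Hilbert--Schmidt and the laws are equivalent. A sequence of statistics cannot converge in probability to different constants under equivalent laws. \hfill$\Box$

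\hd{Limiting distribution:} The next bound is uniform over the observation sets and the noise densities.

\hd{Theorem 4.2:} {\it If $S_N>0$ and $\theta$ is at distance at least $\eta>0$ from the endpoints of $\Theta$, then}
\[
\sup_x\big|P_\theta\{\cI_N(\theta)^{1/2}(\hat\theta_N-\theta)\le x\}-\Phi(x)\big|\le C_\eta S_N^{-1/2}.
\]

\hd{Proof:} Write $\cI=\cI_N(\theta)\asymp S_N$, and assume $S_N\ge1$. We have
\[
K'=\tfrac12\tr\{\Sigma^{-1}\Sigma'(I-\Sigma^{-1})\}.
\]
So $K'(\theta)=0$, $K''(\theta)=\cI$ and, by (4.1), $|K'''|\le C\cI$. Also $Z'(\theta+h)=q(D_h)$, where $\|D_h\|\le C$ and $\|D_h-D_0\|_2\le C|h|\sqrt\cI$. Let $\sigma_h$ be its standard deviation. There is a constant $h_0\in(0,\eta]$ such that, for $|h|\le h_0$,
\[
K''(\theta+h)\ge\frac\cI2,\qquad\sigma_h\ge\frac{\sqrt\cI}2,\qquad\frac{K'(\theta+h)}{\sigma_h}=h\sqrt\cI\,(1+r_h),\quad|r_h|\le C|h|\le\frac12.
\]
Choose $c_1$ so small that, on the event $\Omega_0=\{Y\le c_1S_N\}$, we have $|\hat\theta_N-\theta|<h_0$ and $L''<0$ on $[\theta-h_0,\theta+h_0]$. This is possible by (4.7). By (4.3), $P(\Omega_0^c)\le C_\eta/S_N$.

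On $\Omega_0$ and for $|h|\le h_0$, the inequality $\hat\theta_N\le\theta+h$ is equivalent to $L'(\theta+h)\le0$. The latter says that $q(D_h)\le K'(\theta+h)$. Taking $h=x/\sqrt\cI$ and using (2.3),
\[
P\{\sqrt\cI(\hat\theta_N-\theta)\le x\}=\Phi(x(1+r_h))+O(S_N^{-1/2}).
\]
Further, $|\Phi(x(1+r_h))-\Phi(x)|\le Cx^2e^{-x^2/8}/\sqrt\cI$. This proves the bound for $|x|\le h_0\sqrt\cI$. For larger $|x|$, both distribution functions are within $C_\eta/S_N$ of the same value, $0$ or $1$. \hfill$\Box$

\medskip
If $S_N\to\infty$, the same estimates give $L(\theta+x/\sqrt\cI)=xZ'(\theta)/\sqrt\cI-x^2/2+o_P(1)$, and $Z'(\theta)/\sqrt\cI$ is asymptotically standard normal. The model is thus locally asymptotically normal, and $1/\cI_N$ is the efficient variance.

\hd{Sampling without loss:} Suppose now that $\ell_j\to\infty$. Choose $j_0$ so that $\ell_jT>R$ for $j\ge j_0$. Condition (1.2) then says that $S_N^*=\sum_{j=j_0}^N\nu_j^2/\ell_j\to\infty$.

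\hd{Theorem 4.3:} {\it Suppose $\ell_j\to\infty$ and (1.2) holds. The following are equivalent.

(a) $\displaystyle\sum_{j=j_0}^N\frac{\nu_j^2}{\ell_j}\,\delta(\cT_j,\ell_j)=o(S_N^*)$.

(b) $\displaystyle\cI_N(\theta)\sim\frac T2\sum_{j=j_0}^N\frac{\nu_j^2}{\mu_j(\theta)}$ for some, and then for every, $\theta\in\Theta$.

(c) For every interior point $\theta$ of $\Theta$,}
\[
\Big(\sum_{j=j_0}^N\frac{\nu_j^2}{\mu_j(\theta)}\Big)^{1/2}(\hat\theta_N-\theta)\to N(0,2/T)\quad\text{\it in law.}
\]

\hd{Proof:} Fix $\theta$, and let $\Delta_j$ be the quantity of Lemma 3.3 for the $j$-th mode. By (4.4) and Lemma 2.2(i),(ii),
\[
\cI_N(\theta)=\frac T2\sum_{j=j_0}^N\frac{\nu_j^2}{\mu_j(\theta)}-2\sum_{j=j_0}^N\frac{\nu_j^2}{\ell_j}\Delta_j+o(S_N^*).
\]
Consider averages over $j_0\le j\le N$ with the weights $\nu_j^2/(\ell_jS_N^*)$. Statement (b) at $\theta$ says that the average of $\Delta_j$ tends to zero. Statement (a) says the same of the defects. The averages of $\ell_j^{-\beta}$ and $\ell_j^{-1}$ tend to zero. Average the two inequalities of Lemma 3.3, using Jensen's inequality in the first. Letting $N\to\infty$ and then $\ve\to0$ shows that (a) and (b) are equivalent.

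Theorem 4.2 shows that (b) implies (c). Conversely, (c) gives consistency at two distinct points, so $S_N\to\infty$ by (4.6) and (4.8). Comparing (c) with Theorem 4.2 then gives (b). \hfill$\Box$

\hd{Continuous observation:} Let $\cT_j=[0,T]$. The defects vanish, $n(\cT_j,\ell_j)\asymp\ell_j$, and (4.5) becomes (1.2). Also $\cV_j=\cH$, so that $\Sigma_j^{-1}=(I+zB_j)(I+zB_j)^*$ with $z=(\vt-\theta)\nu_j$. The centered part of the log-likelihood of the $j$-th mode is therefore
\[
-z\,q(G_j)-\tfrac12z^2q(B_jB_j^*).\tag{4.9}
\]
For the mfBm, Girsanov's formula (Chigansky and Kleptsyna (2019), Section 1) writes the same log-likelihood as
\[
-z\int_0^TQ_j\,dM_j^H-\tfrac12z^2\int_0^TQ_j^2\,dw^H.
\]
Here $M_j^H$ is the fundamental martingale, $w^H$ is its quadratic variation, and $Q_j$ is the transformed mode. Thus $\hat\theta_N$ is the estimator of Prakasa Rao (2021), truncated to $\Theta$. Theorems 4.1--4.3 prove the assertions of Theorem 4.2 of that paper for all $H\in(0,1)$. The limiting variance, given there as $1$, is $2/T$. The estimate left open there is the second of the following limits.

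\hd{Corollary 4.4:} {\it For the mfBm with any $H\in(0,1)$, as $\mu_j\to\infty$,}
\[
\mu_j\,E\int_0^TQ_j^2\,dw^H\to\frac T2,\qquad\mu_j^3\Var\int_0^TQ_j^2\,dw^H\to\frac T2.
\]

\hd{Proof:} Compare the coefficients of $z$ and $z^2$ with (4.9). By the It\^o isometry, the mean is $\Var q(G_j)=\|B_j\|_2^2$. The variance is $2\|B_jB_j^*\|_2^2=2\mu_j^{-2}(\|G_j\|_2+O(1/\mu_j))^2$, by Lemma 2.2(iii). Now apply Lemma 2.2(i),(ii). \hfill$\Box$

\section{Parametric estimation for SPDE with linear drift}

For elliptic operators on a bounded smooth domain in $\mathbb R^d$, one usually has $\ell_j=j^{2m/d}$ and $|\nu_j|\asymp j^{m_1/d}$. Here $2m>0$ is the order of the equation and $m_1$ is that of ${\cal A}_1$. We assume these relations. All conclusions below hold for every $H\in(0,1)$.

\hd{A fixed set of times:} Suppose all modes are observed on one set $\cT$ with $n(\cT,\ell)\asymp\ell^s$, where $0\le s\le1$. By (4.5), the MLE is strongly consistent if and only if
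\[
m_1\ge m(2-s)-d/2.
\]
For $s=1$ this is the condition of Huebner and Rozovskii (1995). For $s=0$ it is that of Piterbarg and Rozovskii (1997).

\hd{Corollary 5.1:} {\it Consider $du=(\triangle u-\theta u)\,dt+d\xi$ with Dirichlet boundary conditions, observed on a closed set $\cT\not\subset\{0\}$. Let $g_k$ be the lengths of the components of $[0,T]\setminus\cT$. Consistent estimation of $\theta$ is never possible for $d=1$ and is always possible for $d\ge4$. For $d=3$, it is possible if and only if $\sum_{k\ge1}k^{-3/2}n(\cT,k)=\infty$. For $d=2$, it is impossible if and only if}
\[
|\cT|=0\quad\text{\it and}\quad\sum_kg_k\log(2+1/g_k)<\infty.\tag{5.1}
\]

\hd{Proof:} Here $\nu_j=1$ and $\ell_j=j^{2/d}$. The cases $d=1$ and $d\ge4$ follow from $c\le n(\cT,\ell)\le C\ell$, with constants depending on $\cT$. Comparing cells with the $1/\ell$-neighbourhood of $\cT$ gives
\[
n(\cT,\ell)\asymp\ell\Big(|\cT|+\sum_k\min(g_k,1/\ell)\Big).
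\]
For $d=3$, group the terms of (4.5) according to the integer part $k$ of $\ell_j$. For large $k$, each group has of the order of $k^{1/2}$ terms. For $d=2$, use $\sum_jj^{-1}\min(g,1/j)\asymp g\log(2+1/g)$. \hfill$\Box$

\medskip
The sets satisfying (5.1) are the Beurling--Carleson sets of function theory (Carleson (1952)). For $d=3$, the times $\{T/k:k\ge1\}$ suffice for consistency, while $\{T/k^2:k\ge1\}$ do not. The corresponding exponents are $s=1/2$ and $s=1/3$.

\hd{Regular grids:} Let $\cT_j=\{kT/M_N:1\le k\le M_N\}$. Then $n\asymp\min(M_N,\ell_j)$ and $\delta\asymp\min(1,\ell_j/M_N)$. If $m_1>m-d/2$, a fixed fraction of $S_N^*$ comes from $j\ge N/2$. Hence the continuous time limit law in Theorem 4.3(c) holds if and only if $M_N/N^{2m/d}\to\infty$. If $m_1=m-d/2$, the weights are of order $1/j$, and that law holds if and only if $\liminf\log M_N/\log N\ge2m/d$.

\hd{Remarks:} The noise law is assumed known throughout, as in Prakasa Rao (2021). When condition (a) of Theorem 4.3 fails, the estimator is still asymptotically normal and efficient provided $S_N\to\infty$. In that case we have the formula (4.4) and the order of $\cI_N$, but we have not found its asymptotic constant.

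\hd{References:}
\begin{description}
\item Bogachev, V.I. (1998) {\it Gaussian Measures}, American Mathematical Society, Providence.
\item Cai, C., Chigansky, P., and Kleptsyna, M. (2016) Mixed Gaussian processes: a filtering approach, {\it Ann. Probab.}, {\bf 44}, 3032--3075.
\item Cai, C., Shang, Y., and Zhang, C. (2026) Local asymptotic normality for mixed fractional Ornstein--Uhlenbeck process under high-frequency observation, arXiv:2603.16785.
\item Carleson, L. (1952) Sets of uniqueness for functions regular in the unit circle, {\it Acta Math.}, {\bf 87}, 325--345.
\item Cheridito, P. (2001) Mixed fractional Brownian motion, {\it Bernoulli}, {\bf 7}, 913--934.
\item Chigansky, P., and Kleptsyna, M. (2019) Statistical analysis of the mixed fractional Ornstein--Uhlenbeck process, {\it Theory Probab. Appl.}, {\bf 63}, 408--425.
\item Cialenco, I., Delgado-Vences, F., and Kim, H.-J. (2020) Drift estimation for discretely sampled SPDEs, {\it Stoch. PDE: Anal. Comp.}, {\bf 8}, 895--920.
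\item Cialenco, I., Lototsky, S.V., and Posp\'{\i}\v{s}il, J. (2009) Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, {\it Stoch. Dyn.}, {\bf 9}, 169--185.
\item Douissi, S., and Alshahrani, F. (2025) Parameter estimation for fractional stochastic heat equations: Berry--Esseen bounds in CLTs, {\it Teor. Veroyatn. Primen.}, {\bf 70}, 314--342.
\item Dym, H., and McKean, H.P. (1976) {\it Gaussian Processes, Function Theory, and the Inverse Spectral Problem}, Academic Press, New York.
\item Hildebrandt, F., and Trabs, M. (2021) Parameter estimation for SPDEs based on discrete observations in time and space, {\it Electron. J. Stat.}, {\bf 15}, 2716--2776.
\item Huebner, M., and Rozovskii, B.L. (1995) On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, {\it Probab. Theory Relat. Fields}, {\bf 103}, 143--163.
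\item Kim, Y.T., and Park, H.S. (2017) Optimal Berry--Esseen bound for statistical estimations and its application to SPDE, {\it J. Multivariate Anal.}, {\bf 155}, 284--304.
\item K\v{r}\'{\i}\v{z}, P. (2020) A space-consistent version of the minimum-contrast estimator for linear stochastic evolution equations, {\it Stoch. Dyn.}, {\bf 20}; arXiv:1901.00653.
\item K\v{r}\'{\i}\v{z}, P., and \v{S}nup\'arkov\'a, J. (2022) Pathwise least-squares estimator for linear SPDEs with additive fractional noise, {\it Electron. J. Stat.}, {\bf 16}; arXiv:2203.05234.
\item Landau, H.J. (1967) Necessary density conditions for sampling and interpolation of certain entire functions, {\it Acta Math.}, {\bf 117}, 37--52.
\item Michel, R., and Pfanzagl, J. (1971) The accuracy of the normal approximation for minimum contrast estimates, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 18}, 73--84.
\item Mishra, M.N., and Prakasa Rao, B.L.S. (2004) On a Berry--Esseen type bound for the maximum likelihood estimator of a parameter for some stochastic partial differential equations, {\it J. Appl. Math. Stoch. Anal.}, 109--122.
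\item Montgomery, H.L., and Vaughan, R.C. (1974) Hilbert's inequality, {\it J. London Math. Soc.} (2), {\bf 8}, 73--82.
\item Piterbarg, L., and Rozovskii, B.L. (1997) On asymptotic problems of parameter estimation in stochastic PDE's: discrete time sampling, {\it Math. Methods Statist.}, {\bf 6}, 200--223.
\item Prakasa Rao, B.L.S. (2021) Parametric estimation for processes driven by infinite dimensional mixed fractional Brownian motion, arXiv:2103.05264.
\item Simon, B. (2005) {\it Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, Providence.
\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\end{description}
\end{document}
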